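# On the complexity of elitist random search with smoothed and exact penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that smoothing a penalty function changes the complexity exponent of an elitist random search, although the search uses no derivatives. We consider possibly nonconvex inequality constrained problems in $n$ variables whose global minimizer is unique, nondegenerate and interior to the bounding box, with $q$ active constraints, $1\le q<n$. For all but at most $q$ values of its weight, a coercive smoothed penalty algorithm with a fixed budget per subproblem reaches an error $O(\varepsilon)$ in $O(\varepsilon^{-1/2}\log^{10}(1/\varepsilon))$ trials, with probability tending to one. In contrast, let $q\le n-3$, and let a single-point elitist search with isotropic unimodal steps use a fixed exact norm penalty, or reject infeasible points. From a uniformly random start, its expected number of trials is $\Omega(\varepsilon^{-q/2})$ under every step-size rule, and this order is attained. Both bounds hold for each individual problem, with constants that depend on the problem. A related lower bound is proved for swarms whose social moves stay in the convex hull of the population.

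**Keywords** Global optimization · Penalty function · Elitist random search · Complexity · Supermartingales

## 1 Introduction

This paper is concerned with the cost of solving a constrained global optimization problem by applying an elitist stochastic search to a penalty function. The problem is

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,p, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and the functions are continuous and possibly nonconvex. With $f^*$ the optimal value and $a^+=\max\{0,a\}$, the error of a point is

$$e(x)=\max\{f(x)-f^*,\,g_1^+(x),\dots,g_p^+(x)\}.$$

Rocha, Costa and Fernandes [1] replace (1) by a sequence of subproblems with a coercive smoothed penalty and solve these by metaheuristics. Their convergence theorem assumes that each subproblem is solved to a prescribed global accuracy. The inner solver, an elitist fish swarm, is studied in the limit of infinitely many iterations by the Markov chain method of Rudolph [2]. Their experiments, however, allow each subproblem a fixed budget.

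This leaves two questions. The first is what accuracy a fixed budget delivers. The second is why the penalty should be smoothed at all. The solver uses no derivatives, Rudolph's theorem does not need smoothness, and an exact penalty [3,4] or a feasibility rule [5] requires only one subproblem.

Several partial answers are available. Smoothed and nonsmooth penalties for direct search are compared numerically in [6], and upper complexity bounds for smoothing direct search are given in [7]; see also the survey [8]. Elitist searches that sample many step sizes are analyzed in [9–11]. The upper bounds in [9,10] deteriorate when the level sets are thin, whereas the lower bounds of [12,13], valid for general step-size rules, are only logarithmic in $1/\varepsilon$. Particular step-size rules are known to stall at a constraint or a sharp ridge [14,15]. Linear convergence of evolution strategies is known near nondegenerate unconstrained minimizers [16] and, subject to the stability of a Markov chain, for an augmented Lagrangian method with linear constraints [17].

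In this paper we answer both questions for isotropic elitist search. Let the global minimizer be unique, interior and nondegenerate, with $q$ active constraints (Assumption A).

- With the smoothed penalty of [1] and a weight different from the Lagrange multipliers, $\varepsilon^{-1/2}$ trials suffice up to logarithmic factors, from any start and with probability tending to one. The exponent depends on neither $n$ nor $q$ (Theorem 1).
- With a fixed exact penalty, $q\le n-3$ and a uniformly random start, the optimal expected number of trials has order $\varepsilon^{-q/2}$. The lower bound holds for all isotropic unimodal steps, even when their sizes are chosen with full knowledge of the problem (Theorem 2).
- For the very solver used in Theorem 1, this lower bound holds with high probability from every nonoptimal start, taken feasible if infeasible points are rejected (Theorem 3).

Thus each active constraint adds $1/2$ to the exponent for the exact penalty, and smoothing removes this dependence. The upper bound uses the classical fact [18] that the minimizer of a penalty function is displaced by the order of the penalty parameter. The main difficulty in the lower bound is to exclude a step-size rule that steers the search toward the solution by exploiting its random fluctuations. We do this with a superharmonic potential.

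Section 2 presents the smoothed penalty algorithm and its complexity. Section 3 proves the lower bound for exact penalties. Section 4 compares the two penalties under the same solver and treats swarms, and Section 5 concludes.

## 2 Penalty Method

The following standard conditions are assumed throughout.

**Assumption A** Problem (1) has exactly one global minimizer $x^*$. It lies in the interior of $\Omega$, and all functions are $C^2$ near it. The active constraints are $g_1,\dots,g_q$, with $1\le q\le n-1$. Their gradients at $x^*$ are linearly independent and their multipliers $\lambda_1,\dots,\lambda_q$ are positive. The Hessian of the Lagrangian is positive definite on
$$\mathcal T=\{v:\nabla g_i(x^*)\cdot v=0,\ i\le q\}.$$

Put $d=n-q$ and let $|\cdot|$ be the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on the fixed parameters of the method, but never on $\varepsilon$, the smoothing parameter, the step sizes or the current point.

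Near $x^*$ we use the coordinates $(z,t)\in\mathbb R^q\times\mathbb R^d$, where $z=(g_1(x),\dots,g_q(x))$ and $t$ is the orthogonal projection of $x-x^*$ onto $\mathcal T\cong\mathbb R^d$. They define a bi-Lipschitz $C^2$ diffeomorphism from an open neighborhood $U\subset\Omega$ of $x^*$ onto a product of two balls. Distances and volumes in the two coordinate systems therefore agree up to constant factors. We shrink $U$ when needed, and require $g_i\le-c$ on $U$ for $i>q$. Write

$$f=f^*-\lambda\cdot z+R(z,t).$$

**Property 1** On $U$,

$$|\nabla R|\le C(|z|+|t|),\qquad t\cdot\nabla_tR\ge c|t|^2-C|z||t|, \tag{2}$$

$$c|t|^2-C|z|^2\le R\le C(|z|^2+|t|^2), \tag{3}$$

$$c(|z|+|t|^2)\le e\le C(|z|+|t|^2). \tag{4}$$

Moreover, $e(x)\ge c|x-x^*|^2$ on $\Omega$.

*Proof* The function $R$ is the Lagrangian minus $f^*$. Hence $R(0)=0$, $\nabla R(0)=0$ and $\nabla^2_{tt}R(0)$ is positive definite. Taylor's theorem gives (2), (3) and the upper bound in (4). The lower bound follows from

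$$Ce\ge f-f^*+2\lambda\cdot z^+=\sum_{i\le q}\lambda_i|z_i|+R.$$

Finally, $e$ is continuous and positive on the compact set $\Omega\setminus U$. □

**Definition 1** (Random move) Given a merit function, a *random move of radius* $\sigma>0$ from $x$ draws a trial point $y$ uniformly from the ball $B(x,\sigma)$. The trial is accepted, and replaces $x$, if $y\in\Omega$ and its merit does not exceed that of $x$. For a target accuracy $\varepsilon$, put $J=\lceil3\log_2(1/\varepsilon)\rceil$. A *scale-free move* is a random move whose radius is drawn uniformly from $\{2^{-j}\operatorname{diam}\Omega:\ j=0,\dots,J\}$.

Mixtures of radii of this kind are used in [9–11].

### 2.1 Smoothed penalty function

The penalty function of [1] is

$$\phi_\mu(x)=f(x)+\tau\mu\sum_{i=1}^pP\Big(\frac{g_i(x)}{\mu}\Big),\qquad P(s)=\begin{cases}1+\tanh s,& s\le0,\\ 1+\sinh s,& s>0.\end{cases}$$

In this section the weight $\tau>0$ is fixed and differs from $\lambda_1,\dots,\lambda_q$. For $s\in\mathbb R^q$ define

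$$H(s)=\sum_{i\le q}\big(\tau P(s_i)-\lambda_is_i\big)-H_0,$$

where the constant $H_0$ makes $\min H=0$.

**Property 2** The function $H$ has a unique minimizer $s^*$, and

$$H(s)\ge c|s|-C,\qquad |\nabla H(s)|\ge c\min\{1,|s-s^*|\}.$$

On each bounded set, $H\le C|\nabla H|^2$. If $|s'-s|\le1$, then $\|\nabla^2H(s')\|\le C(1+|\nabla H(s)|)$.

*Proof* The function $P$ is $C^2$, and $P'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Also $P'(0)=1$, and $P''>0$ away from zero. Since $P'(s_i^*)=\lambda_i/\tau\ne1$, the convex function $H$ has a positive definite Hessian at $s^*$. This gives the first three inequalities. The last follows from the scalar bound $P''(s')\le C(1+P'(s))$ for $|s'-s|\le1$. □

Put $D_\mu=\phi_\mu-f^*-\mu H_0$. On $U$,

$$D_\mu=\mu H(z/\mu)+R(z,t)+I_\mu, \tag{5}$$

where $I_\mu\ge0$ collects the inactive constraints. Since $P$, $P'$ and $P''$ decay exponentially at $-\infty$, the function $I_\mu$ and its first two derivatives are $O(\mu^2)$. Let $\Gamma=\min\{1,|\nabla D_\mu|\}$, with the gradient taken in the coordinates $(z,t)$.

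**Property 3** There is $\eta\in(0,1)$ such that, for all small $\mu$, the set $\{x\in\Omega:D_\mu(x)\le\eta\}$ lies in a fixed compact subset of $U$ and contains a fixed set of positive volume. On this level set,

$$c(|z|+|t|^2)-C\mu\le D_\mu\le C(\Gamma^2+\mu^2). \tag{6}$$

*Proof* If $D_\mu\le\eta$, then $f\le f^*+\eta+C\mu$ and $\mu\sinh(g_i^+/\mu)\le C$ for all $i$. Thus $e\le2\eta$ for small $\mu$, and Property 1 gives the first inclusion when $\eta$ is small. The level set contains all feasible points with $f\le f^*+\eta/2$, and these have positive volume. The left inequality in (6) follows from (3), (5) and Property 2.

If $|z/\mu-s^*|\ge1$, then $\Gamma\ge c$, because $\nabla R$ is small on $U$. The right inequality is then clear, as it is when $\Gamma=1$. In the remaining case, $|z|\le C\mu$ and $\Gamma=|\nabla D_\mu|$. By (2) we get first $|t|\le C(\Gamma+\mu)$ and then $|\nabla H(z/\mu)|\le C(\Gamma+\mu)$. Now (3), (5) and Property 2 complete the proof. □

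### 2.2 The penalty-based algorithm

**Algorithm 2.1** Smoothed penalty algorithm with a fixed budget

**Require:** $\varepsilon,\gamma\in(0,1)$, a weight $\tau$, a budget $T$, and points $x_1,\dots,x_m\in\Omega$ with $m\ge1$

1. Set $\mu_k=\gamma^{k-1}$, and let $K$ be the last index with $\mu_K\ge\varepsilon$.
2. For $k=1,\dots,K$, apply $T$ successive scale-free moves to $x_1$ with merit function $\phi_{\mu_k}$. The other points may be moved within $\Omega$ in any way.
3. Return a point $\hat x$ of the population with the smallest value of $\phi_{\mu_K}$.

This is the outer cycle of [1] with a constant weight. Each subproblem starts from the preceding population and receives $T$ trials for $x_1$ in place of a global accuracy requirement. The algorithm does not use $f^*$, $q$ or the multipliers.

### 2.3 Complexity of the penalty algorithm

In this subsection $\varepsilon$ is sufficiently small.

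**Lemma 1** *Let $\varepsilon\le\mu\le\sqrt\varepsilon$. At a point with $D_\mu\le\eta$ and $\Gamma\ge\varepsilon$, a scale-free move lowers $D_\mu$ by at least $c\mu\Gamma^2$ with probability at least $c/J$.*

*Proof* Work in the coordinates $(z,t)$, and let $v$ be the gradient of $D_\mu$ at the current point. By Property 2, the Hessian has norm at most $C(1+|v|)/\mu$ within distance $\mu$ of that point. Put $\varrho=a\mu\Gamma$. Since $(1+|v|)\Gamma\le2|v|$, a small constant $a$ ensures that the gradient stays within $|v|/8$ of $v$ up to distance $\varrho$.

Consider the ball of radius $\varrho/4$ whose center is at distance $\varrho/2$ in the direction $-v$. On it, $D_\mu$ is lower by at least $\varrho|v|/8\ge c\mu\Gamma^2$. In the original coordinates this set has volume at least $c\varrho^n$ and lies within $C\varrho$ of the current point. As $a\varepsilon^2\le\varrho\le\sqrt\varepsilon$, one of the available radii belongs to $[C\varrho,2C\varrho]$. That radius hits the set with probability at least $c$. □

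**Lemma 2** *Let $\varepsilon\le\mu\le\sqrt\varepsilon$. From any point, $T\ge J^3/\mu$ scale-free moves achieve $D_\mu\le C\mu^2$ with probability at least $1-C\exp(-cJ)$. Any other moves that do not increase $D_\mu$ may be interleaved.*

*Proof* By Property 3, each trial falls in $\{D_\mu\le\eta\}$ with probability at least $c/J$, through the largest radius. This set is therefore reached within $J^2$ trials, except with probability at most $\exp(-cJ)$.

Afterwards, while $D_\mu$ exceeds a suitable multiple of $\mu^2$, (6) gives $\Gamma\ge\mu\ge\varepsilon$ and $\Gamma^2\ge cD_\mu$. By Lemma 1, each trial then multiplies $D_\mu$ by at most $1-c\mu$, with conditional probability at least $c/J$. At most $CJ/\mu$ such successes are needed. Comparison with a binomial variable of mean at least $cJ^2/\mu$ and Chernoff's bound finish the proof. □

Applied to the last subproblem, Lemma 2 gives a cost of about $1/\varepsilon$. The next theorem improves this to its square root. The coordinate $t$ is already accurate enough when $\mu$ is near $\sqrt\varepsilon$, and the later subproblems correct $z$ before $t$ can deteriorate.

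**Theorem 1** *Let Assumption A hold and let $\tau\notin\{\lambda_1,\dots,\lambda_q\}$. For all small $\varepsilon$ and every initial population, Algorithm 2.1 satisfies*

$$\mathbf P[e(\hat x)\le C\varepsilon]\ge1-\frac{C}{\log(1/\varepsilon)}$$

*in each of the following cases:*

*(a) $T\ge J^9\varepsilon^{-1/2}$;*

*(b) $T\ge J^3\varepsilon^{-1}$, and $x_1$ may also undergo arbitrary moves that do not increase the current merit.*

*In particular, $O(\varepsilon^{-1/2}\log^{10}(1/\varepsilon))$ trials suffice when $m=1$.*

*Proof* Let $x^{(k)}$ be the position of $x_1$ after subproblem $k$, and put $a_k=D_{\mu_k}(x^{(k)})$. Note that $K\le CJ$ and $\mu_K<\varepsilon/\gamma$. By (4) and (6), it suffices to prove $a_K\le\varepsilon$. In case (b) this follows from Lemma 2.

In case (a), let $k_0$ be the last index with $\mu_{k_0}\ge\sqrt\varepsilon J^{-6}$. Lemma 2 gives $a_{k_0}\le\varepsilon/2$, except with probability at most $C\exp(-cJ)$. We claim that for $k>k_0$, given any past with $a_{k-1}\le\varepsilon$,

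$$a_k\le a_{k-1}+C\varepsilon J^{-2} \tag{7}$$

except with probability at most $CJ^5\mu_k/\sqrt\varepsilon+\exp(-cJ^2)$. These probabilities sum to $O(1/J)$, and the increments in (7) sum to less than $\varepsilon/2$. The claim therefore proves the theorem.

Write $\mu=\mu_k$ and $\bar x=x^{(k-1)}$. At $\bar x$ we have $|z|\le C\mu$ by (6), and $R\le a_{k-1}\le\varepsilon$ by (5). Hence $|t|\le C\sqrt\varepsilon$ by (3), and $D_\mu(\bar x)\le C\mu$ by (5). Elitism and (6) show that every point accepted in subproblem $k$ lies in $U$ and satisfies $|z|\le C\mu$.

A ball of radius $\sigma$ meets this region in a set of volume at most $C\mu\sigma^{n-1}$. The expected displacement per trial is thus at most $C\mu$, whatever the radius. Put $\Lambda=\sqrt\varepsilon J^{-2}$. By Markov's inequality, the point leaves $B(\bar x,\Lambda)$ during the first $J^3$ trials with probability at most $CJ^3\mu/\Lambda=CJ^5\mu/\sqrt\varepsilon$.

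On $B(\bar x,\Lambda)$ we have $|\nabla(R+I_\mu)|\le C\sqrt\varepsilon$ and $I_\mu\le C\mu^2$. Consequently $A=D_\mu-R(\bar x)$ satisfies

$$|A-\mu H(z/\mu)|\le\delta:=C_0\varepsilon J^{-2}$$

there, for some $C_0\ge1$. Suppose that the current point is in this ball and has $A\ge2\delta$. Then $\mu H\ge A/2$ and $H\ge\delta/\mu\ge\sqrt\varepsilon$. Since $z/\mu$ is bounded, Property 2 gives $|\nabla H|^2\ge cH$, so $\nabla H$ dominates $\nabla(R+I_\mu)$. It follows that $\Gamma^2\ge cH$. By Lemma 1, the next trial multiplies $A$ by at most $1-c$ with probability at least $c/J$.

Initially $A\le C\mu$, so $CJ$ such successes give $A<2\delta$. By Chernoff's bound, the probability of staying in the ball for $J^3$ trials without achieving this is at most $\exp(-cJ^2)$. Once achieved, the inequality persists by elitism. Thus $a_k\le R(\bar x)+2\delta\le a_{k-1}+2\delta$, which is (7). □

## 3 Elitist search on exact penalties

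We now take the merit function

$$F(x)=f(x)-f^*+\tau\|g^+(x)\|,$$

where $\|\cdot\|$ is any norm on $\mathbb R^p$. The constant $f^*$ does not affect comparisons. We call $F$ *exact* if $x^*$ is its only global minimizer and $\tau>\|\lambda\|_*$, where $\|\cdot\|_*$ is the dual norm and vectors in $\mathbb R^q$ are padded with zeros.

Let $\tau>\|\lambda\|_*$. On $U$ we have $F=\psi(z)+R(z,t)$, where $\psi(z)=\tau\|z^+\|-\lambda\cdot z$ is Lipschitz and positively homogeneous. Moreover,

$$\psi(z)\ge(\tau-\|\lambda\|_*)\|z^+\|+\lambda\cdot(-z)^+\ge c|z|.$$

After shrinking $U$, Property 1 gives

$$F(z,t)-F((1-a)z,t)\ge ca|z|\qquad(0\le a\le1), \tag{8}$$

$$c(|z|+|t|^2)\le F\le C(|z|+|t|^2). \tag{9}$$

Since $F$ is nondecreasing in $\tau$ and $e\ge c$ outside $U$, every sufficiently large weight is exact. We fix an exact $F$.

We also cover the *barrier rule*, under which a feasible point is replaced only by a feasible trial whose objective value is no larger. This is how the feasibility rules of [5] act at feasible points. It amounts to the test on $F$ together with feasibility of the trial. Under this rule the current point is taken feasible unless stated otherwise.

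**Definition 2** (Isotropic elitist search) An *isotropic elitist search* is a sequence $X_0,X_1,\dots$ produced by random moves for $F$ or for the barrier rule. Each radius is chosen before its trial is drawn. It may depend measurably on the whole past, on additional randomness, on $\varepsilon$ and on the problem. We write $N_\varepsilon=\inf\{j:e(X_j)\le\varepsilon\}$.

Every isotropic density that is nonincreasing in the distance from its center is a mixture of uniform densities on balls. Definition 2 therefore includes isotropic Gaussian and Cauchy steps, and in particular the (1+1) evolution strategy with any step-size rule.

### 3.1 The accepted trial points

Let $h_0\le1/4$ be a sufficiently small positive constant. For $h\le h_0$, the set $\{F\le h\}$ lies in $U$, and on it $|z|\le Ch$ and $|t|\le C\sqrt h$.

Consider one move of radius $\sigma$ from $x=(z,t)$, where $0<h=F(x)\le h_0$. Let $X'=(z',t')$ be the resulting point and $G=h-\mathbf E F(X')$ the expected gain. Define

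$$\ell=\min\{\sigma,\sqrt h\},\qquad w=\min\{\ell,\ |z|+\ell\sqrt h\},\qquad \omega=\frac{w^q\ell^d}{\sigma^n}.$$

Note that $w\ge\ell\sqrt h$.

**Lemma 3** *Every accepted trial satisfies $|X'-x|\le C\ell$ and $|z'-z|\le Cw$. With probability at least $c\omega$, the trial is accepted and lowers $F$ by at least $cw$. Consequently $G\ge c\omega w$, and for every Borel set $S\subset\mathbb R^d$,*

$$\mathbf P[\text{accepted},\ t'\in S]\le C\omega\ell^{-d}\operatorname{vol}\big(S\cap B(t,C\ell)\big). \tag{10}$$

*Proof* The set $\{F\le h\}$ has diameter at most $C\sqrt h$, so $|X'-x|\le C\ell$. Within distance $C\sqrt h$ of $x^*$ we have $|\nabla_tF|\le C\sqrt h$. Hence, by (8),

$$F(0,t)+c|z'|\le F(z',t)\le F(z,t)+C\ell\sqrt h\le F(0,t)+C|z|+C\ell\sqrt h.$$

Together these bounds give $|z'-z|\le Cw$, and (10) follows.

For the gain, put $\ell_0=\min\{\ell,|z|\}$, $a=\alpha\ell_0/|z|$ and $b=\alpha\ell/\sqrt h$, with $a=0$ if $z=0$. For a small constant $\alpha\le1/2$, the point $y_0=((1-a)z,(1-b)t)$ is within $\ell/2$ of $x$. By (2) and (8),

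$$F(x)-F(y_0)\ge c\alpha\ell_0+cb|t|^2-Cb|z||t|.$$

The subtracted term is at most $C\alpha\ell|z|\le C\alpha\ell_0\sqrt h$, and is absorbed by the first term when $h_0$ is small. The gain at $y_0$ is thus at least $c(\ell_0+\ell|t|^2/\sqrt h)$.

This is at least $cw$. Indeed, if $|z|\ge\ell$, then $\ell_0\ge w$. Otherwise $\ell_0=|z|\ge\frac12(|z|+\ell|z|/\sqrt h)$, and we use $|z|+|t|^2\ge ch$.

Now consider the points $y_0+(\zeta,v)$ with $\zeta\le0$, $|\zeta|\le\alpha'w$ and $|v|\le\alpha'\ell$. Their merit differs from $F(y_0)$ by at most $C\alpha'(w+\ell\sqrt h)\le2C\alpha'w$. For a small constant $\alpha'$, they lie in $B(x,\sigma)$ and have gain at least $cw$. They are feasible whenever $x$ is, and their volume is at least $cw^q\ell^d$. □

The next lemma says that the search can travel only by spending merit or by waiting for rare acceptances.

**Lemma 4** *If $F(x)\le h\le h_0$, then for every radius and every $\kappa>0$,*

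$$\mathbf E|X'-x|\le CG/\kappa+C\sqrt h\,\kappa^q. \tag{11}$$

*The expected length of the path covered in the next $N$ moves is at most $C\sqrt h\,(Nh^{q/2})^{1/(q+1)}$.*

*Proof* At $x=x^*$ there is no displacement. Otherwise, Lemma 3 at the level $F(x)$ gives $\mathbf E|X'-x|\le C\omega\ell$. If $w\ge\kappa\ell$, this is at most $CG/\kappa$. If $w<\kappa\ell$, then $\omega\le(w/\ell)^q\le\kappa^q$ and $\ell\le\sqrt h$. This proves (11).

The total gain is at most $h$, so the expected path length is at most $C(h/\kappa+N\sqrt h\,\kappa^q)$. Take $\kappa=(\sqrt h/N)^{1/(q+1)}$. □

### 3.2 A potential for the tangential coordinate

Lemma 4 does not prevent the search from reaching the level $h$ with $|t|$ already much smaller than $\sqrt h$. To exclude this, we use

$$\Phi_b=\frac{F^b}{|t|},\qquad b\in\{1/4,\ 3/2\}.$$

For $d\ge3$ the function $1/|t|$ is superharmonic on $\mathbb R^d$. Its mean over any sphere or ball centered at $t$ is therefore at most $1/|t|$. Since $\big||t|/|t+v|-1\big|\le|v|/|t+v|$, it follows that

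$$\int_{|v|\le a}\Big|\frac{|t|}{|t+v|}-1\Big|\,dv\le\frac{Ca^{d+1}}{|t|}\qquad(a>0). \tag{12}$$

**Lemma 5** *Let $d\ge3$, $0<h=F(x)\le h_0$ and $|t|\ge h^{3/2}$. For every radius and both values of $b$,*

$$\mathbf E\Phi_b(X')\le\Phi_b(x)+Ch^{b-3/2}G.$$

*Proof* Put $r=|t|$ and $Y=r/|t'|-1$, so that $Y=0$ on rejection. Since $F$ does not increase,

$$\mathbf E\Phi_b(X')\le\Phi_b(x)(1+\mathbf EY).$$

We choose a large constant $L$, then a large constant $M\ge L^2$, and finally decrease $h_0$.

*Case 1: $h\le Mr^2$.* By (10) and (12), $\mathbf E|Y|\le C\omega\ell/r$. Also $G\ge c\omega\ell\sqrt h$. Therefore

$$\Phi_b(x)\,\mathbf E|Y|\le\frac{Ch^bG}{r^2\sqrt h}\le CMh^{b-3/2}G.$$

*Case 2: $h>Mr^2$ and $\ell\ge Lr$.* By (10),

$$\mathbf E\big[r/|t'|;\ \text{accepted}\big]\le C\omega r/\ell\le C\omega/L.$$

The acceptance probability is at least $c\omega$. We fix $L\ge1$ so large that $\mathbf EY\le0$.

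*Case 3: $h>Mr^2$ and $\ell<Lr$.* In this case the constants $c$ and $C$ do not depend on $L$ or $M$. We have $\ell<\sqrt h$, so $\ell=\sigma$. For large $M$, (9) gives $|z|\ge ch$, and hence $w\ge c\min\{\sigma,h\}$. Since $|t'|\le(1+L)r$ and $(1-\theta)^b\le1-\theta/4$ for $\theta\in[0,1]$,

$$\frac{\mathbf E\Phi_b(X')}{\Phi_b(x)}-1\le\mathbf EY-\frac{G}{4(1+L)h}\le\mathbf EY-\frac cL\,\frac{\omega w}{h}. \tag{13}$$

Write the trial in the original coordinates as $x+u+v$, with $u\in\mathcal T^\perp$ and $v\in\mathcal T$. Let $\mathcal A$ be the event that it is accepted, and $\mathcal A_0$ the event that $x+u$ would be accepted. The event $\mathcal A_0$ and the law of $(u,v)$ are invariant under rotations of $v$. Superharmonicity gives

$$\mathbf E\big[r/|t+v|-1;\ \mathcal A_0\big]\le0. \tag{14}$$

It remains to estimate the difference between the two events. The ball $B(x,\sigma)$ lies within $C(h+Lr)$ of $x^*$, and the derivatives of $z$ and $R$ along $\mathcal T$ vanish at $x^*$. Thus the values of $z$ and of $F$ at $x+u+v$ and $x+u$ differ by at most

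$$\xi=C\sigma(h+Lr)\le C\sigma\sqrt h\le Cw.$$

Suppose that exactly one of $\mathcal A$ and $\mathcal A_0$ occurs, and put $\hat z=z(x+u)$. Lemma 3, applied to the acceptable point, gives $|\hat z-z|\le Cw$. Furthermore, either $|F(\hat z,t)-h|\le\xi$ or, under the barrier rule, $|\hat z_i|\le\xi$ for some $i$.

These values of $\hat z$ have volume at most $C\xi w^{q-1}$. This is immediate for the second alternative. For the first, use polar coordinates. By (8), each ray from the origin meets the set within an interval of length $C\xi$. The rays meeting $B(z,Cw)$ have solid angle at most $C(w/(|z|+w))^{q-1}$, and the relevant radii are at most $C(|z|+w)$.

The map $u\mapsto\hat z$ is bi-Lipschitz, and the set just described does not depend on $v$. So (12) and (14) yield

$$\mathbf EY\le C\,\frac{\xi w^{q-1}}{\sigma^n}\,\frac{\sigma^{d+1}}r\le C\,\frac{\omega w}{h}\,\Theta,\qquad \Theta=\frac{\sigma^2h}{w^2}\Big(\frac hr+L\Big).$$

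If $\sigma\le h$, then $w\ge c\sigma$ and $\Theta\le C(h^2/r+Lh)\le C(\sqrt h+Lh)$. If $\sigma>h$, then $w\ge ch$ and $h/r<L$, so $\Theta\le CL\sigma^2/h\le CL^3/M$. For large $M$ and small $h_0$, the right side of (13) is therefore nonpositive. □

### 3.3 The optimal number of trials

**Theorem 2** *Let Assumption A hold with $q\le n-3$. Consider isotropic elitist searches for a fixed exact penalty or for the barrier rule.*

*(a) For each $\beta\in(0,1)$ there are $\rho,c_\beta,\varepsilon_\beta>0$ with the following property. If $X_0$ is uniform in $B(x^*,\rho)$, or in its feasible part under the barrier rule, then every search satisfies*

$$\mathbf P[N_\varepsilon\le c_\beta\varepsilon^{-q/2}]\le\beta\qquad(0<\varepsilon\le\varepsilon_\beta).$$

*(b) If $X_0$ is uniform in $\Omega$, then every search satisfies $\mathbf P[N_\varepsilon>c\varepsilon^{-q/2}]\ge c$ and $\mathbf EN_\varepsilon\ge c\varepsilon^{-q/2}$ for all small $\varepsilon$.*

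*(c) There is a rule for the radii with $\mathbf EN_\varepsilon\le C\varepsilon^{-q/2}$ from every start.*

*In (b) and (c), the barrier rule prefers feasible to infeasible points and may compare two infeasible points in any way.*

*Proof* First let $X_0$ be any random start with $F(X_0)\le h_0$ and $t(X_0)\ne0$, feasible under the barrier rule. Write $F_j=F(X_j)$. Let $S$ be the first time at which $\Phi_{3/2}>1$. By Lemma 5, $\Phi_{3/2}+CF$ stopped at $S$ is a nonnegative supermartingale. Since $F\le C\Phi_{3/2}$ by (9),

$$\mathbf P[S<\infty]\le C\,\mathbf E\Phi_{3/2}(X_0). \tag{15}$$

Fix $h\le h_0$ and an integer $N\ge1$. Let $S_h$ be the first time at which $F\le h$, and put $S'=\min\{S,S_h,N\}$. Along every path,

$$\sum_{j<S'}F_j^{-5/4}(F_j-F_{j+1})\le\int_0^\infty\max\{u,h\}^{-5/4}\,du=5h^{-1/4}.$$

Lemma 5 with $b=1/4$ therefore gives

$$\mathbf E\Phi_{1/4}(X_{S'})\le\mathbf E\Phi_{1/4}(X_0)+Ch^{-1/4}.$$

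By (9), $\Phi_{1/4}\ge c|t|^{-1/2}$. For $\delta\in(0,1)$, Markov's inequality yields

$$\mathbf P\big[|t(X_{S'})|\le2\delta\sqrt h\big]\le C\sqrt\delta\,\big(1+h^{1/4}\mathbf E\Phi_{1/4}(X_0)\big). \tag{16}$$

Choose $C_1\ge1$ such that $e\le\varepsilon$ implies $F\le C_1\varepsilon$ and $|t|\le C_1\sqrt\varepsilon$. Take $h=C_1^2\varepsilon/\delta^2$, with $\varepsilon$ so small that $h\le h_0$. If $N_\varepsilon\le N$ and $S=\infty$, then $S'=S_h\le N_\varepsilon$. In that case either the event in (16) occurs, or the search travels at least $\delta\sqrt h$ in the $N$ moves following $S_h$. Combining (15), (16) and Lemma 4,

$$\begin{aligned}\mathbf P[N_\varepsilon\le N]\le{}&C\,\mathbf E\Phi_{3/2}(X_0)+C\sqrt\delta\,\big(1+h^{1/4}\mathbf E\Phi_{1/4}(X_0)\big)\\&+C\delta^{-1}(Nh^{q/2})^{1/(q+1)}.\end{aligned} \tag{17}$$

For (a), note that the feasible points occupy at least a fixed fraction of every small ball around $x^*$. Thus $F(X_0)\le C\rho$ and $\mathbf E|t(X_0)|^{-1}\le C/\rho$. It follows that $\mathbf E\Phi_{3/2}(X_0)\le C\sqrt\rho$ and $\mathbf E\Phi_{1/4}(X_0)<\infty$. Put $N=\lfloor c_\beta\varepsilon^{-q/2}\rfloor$. Choosing $\rho$, $\delta$, $c_\beta$ and $\varepsilon_\beta$ small, in this order, makes each term of (17) at most $\beta/3$.

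Part (b) follows from (a) with $\beta=1/2$, by conditioning on a start in the set considered there.

For (c), use the radius $\operatorname{diam}\Omega$ until a point with $F\le h_0$ is reached, feasible under the barrier rule. This takes $O(1)$ expected trials. Afterwards use any radius in $[\sqrt F,2\sqrt F]$. Then $w\ge F$ and $\omega\ge cF^{q/2}$. By Lemma 3, for a constant $\theta\in(0,1)$, each trial multiplies $F$ by at most $\theta$ with probability at least $cF^{q/2}$. The expected time spent in $\{\theta u<F\le u\}$ is thus at most $Cu^{-q/2}$. Summing over the levels $u=\theta^jh_0\ge c\varepsilon$ and using (4) and (9) proves (c). □

## 4 Comparison of the two penalties

### 4.1 The same solver with both penalties

For the solver of Algorithm 2.1, the lower bound does not require a random start.

**Theorem 3** *Let Assumption A hold with $q\le n-3$. Apply scale-free moves to a fixed exact penalty from any $X_0\ne x^*$, or to the barrier rule from any feasible $X_0\ne x^*$. For each $\beta\in(0,1)$ there is $c_\beta>0$ such that, for all sufficiently small $\varepsilon$,*

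$$\mathbf P[N_\varepsilon\le c_\beta\varepsilon^{-q/2}]\le\beta,\qquad \mathbf EN_\varepsilon\le C\varepsilon^{-q/2}\log(1/\varepsilon).$$

*Proof* A radius of the kind used in Theorem 2(c) is drawn with probability at least $1/(J+1)$. The same proof therefore gives the upper bound.

For the lower bound, fix a small positive $h_1<\min\{h_0,F(X_0)\}$. While $F>h_1$, a move enters $\{F\le h_1\}$ with probability at least $c(h_1)/J$. For $h_2\le h_1/2$, it enters $\{F\le h_2\}$ with probability at most $C(h_1)\operatorname{vol}\{F\le h_2\}/J$. This is because $\{F\ge h_1\}$ and $\{F\le h_1/2\}$ are a positive distance apart. For a small $h_2$ independent of $\varepsilon$, the first level $F_{\rm in}\le h_1$ thus exceeds $h_2$ with probability at least $1-\beta/4$.

From that time, run until $|t|\ge aF$ or $F<\varepsilon$, where $a>0$ is a small constant. Call the final level $F_{\rm out}$. Before stopping, $|z|\ge cF$ by (9), so an available radius in $[F,2F]$ has $\omega\ge c$. By Lemma 3, it produces an accepted point with $|t'|\ge aF$ with probability at least $(c-Ca^d)\omega$. For small $a$, the expected duration of the run is therefore at most $CJ$.

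The expected decrease of $\log F$ in a move of radius $\sigma$ is at most $C\min\{\sigma/F,(F/\sigma)^q\}$. For $\sigma\le cF$ this follows from Lipschitz continuity. For larger $\sigma$, the inequality $F(X')\ge c|z'|$ bounds it by

$$C\sigma^{-q}\int_{|z'|\le CF}\log^+\!\big(CF/|z'|\big)\,dz'\le C(F/\sigma)^q.$$

Averaging over the dyadic radii gives at most $C/J$ per trial. Hence $\mathbf E\log(F_{\rm in}/F_{\rm out})\le C$.

By Markov's inequality, there is $h_3>0$ independent of $\varepsilon$ such that $F_{\rm out}\ge h_3$ with probability at least $1-\beta/2$. On this event, for small $\varepsilon$, the error has not yet reached $\varepsilon$ and the current point satisfies

$$\Phi_{3/2}\le\sqrt{h_1}/a,\qquad\Phi_{1/4}\le h_3^{-3/4}/a.$$

Apply (17) from this point. With $h_1$, $\delta$, $c_\beta$ and $\varepsilon$ chosen small in this order, its right side is at most $\beta/2$. □

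For $2\le q\le n-3$, Theorems 1 and 3 separate the two penalties on every problem satisfying Assumption A, with the same trial distribution and the same selection rule. With ten active constraints, for example, the exponent is $5$ for the exact penalty and at most $1/2$ for the smoothed algorithm.

### 4.2 Swarms with social moves

Now let $m$ points be moved one at a time, each being replaced by its trial only if the trial is not worse. A trial is either a random move of any radius or a *social move* to any point in the convex hull of the population. Moves toward another point or toward a centroid are social, provided that they do not overshoot. The point, the type of move and its parameters may depend on the past and on the problem.

**Theorem 4** *Let Assumption A hold, and use a fixed exact penalty or the barrier rule. Suppose that all $m$ points satisfy $F\le h\le h_0$, and are feasible under the barrier rule. Suppose also that their convex hull $Q$ is at distance at least $\delta\sqrt h$ from $x^*$, where $\delta>0$. Then the probability that some point attains $e\le c\delta^2h$ within $N$ trials is at most*

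$$\frac{Cm}{\delta}\,(Nh^{q/2})^{1/(q+1)}.$$

*Proof* The distance to $Q$ is a convex function. Its maximum over the population is therefore not increased by a social move, and a random move increases it by at most the displacement. By Property 1, attaining $e\le c\delta^2h$ with a small constant $c$ requires a total random displacement of at least $\delta\sqrt h/2$.

The total gain of all points is at most $mh$. By (11), the expected total random displacement is at most $C(mh/\kappa+N\sqrt h\,\kappa^q)$. Take $\kappa=(\sqrt h/N)^{1/(q+1)}$ and apply Markov's inequality. □

For fixed $m$ and $\delta$, such a swarm needs order $h^{-q/2}$ trials to improve its error by a constant factor. With the smoothed penalty and scale-free random moves, Theorem 1(b) achieves this with $h^{-1}$ random trials up to logarithmic factors, from any population and whatever the social moves.

## 5 Conclusions

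For problems satisfying Assumption A with $q\le n-3$, we have determined the optimal order $\varepsilon^{-q/2}$ for the expected cost of isotropic elitist search on an exact penalty from a uniform start. No control of the step size improves it. The smoothed penalty of [1], with a fixed budget per subproblem, needs only $\varepsilon^{-1/2}$ trials up to logarithmic factors. This gives a quantitative reason to smooth a penalty even when the solver only compares its values.

The results are asymptotic in $\varepsilon$ for a fixed problem, and neither the constants nor the logarithmic powers have been optimized. We do not claim that the exponent $1/2$ is optimal, and the cases $n-q\in\{1,2\}$ of Theorem 2 are not treated. The lower bounds do not cover covariance adaptation, extrapolating moves such as those of differential evolution, nonelitist selection, or multiplier methods.
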